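# Interleaved Decentralized Federated Learning: The Optimal Order and Ratio of Computing and Communication Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**—A round of decentralized federated learning (DFL) consists of $\tau_1$ local updates followed by $\tau_2$ communication steps. We ask in which order these steps should be taken, and answer the question for smooth convex local losses with a strongly convex average. We first find the exact worst-case error of every schedule when gradients are exact and the losses share a minimizer. It is given by a product of $2\times2$ matrices. We then prove that the block order of DFL has the slowest worst-case rate of all orders, and that the evenly interleaved order has the fastest. With gradient noise and differing local minimizers, the same rates hold up to an error floor. For quadratic losses, interleaving also minimizes the leading term of the worst-case bias. Finally, we put a price on communication and optimize over all schedules. The optimal ratio $\tau_1/\tau_2$ is a complete devil's staircase in the price. Setting one of the two frequencies to $1$ retains at least a fraction $2\sqrt2-2$ of the optimal efficiency, and this constant is sharp.

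**Index Terms**—Christoffel words, decentralized federated learning, local updates, worst-case analysis.

## I. Introduction

Training data are increasingly held by edge devices that cannot pool them. Federated learning lets such devices train a common model by exchanging parameters through a server [1]. When no server is available, each device can instead average its model with those of its neighbors [2], [3]. Training then consumes two resources, local computation and inter-node communication, and a learning strategy must decide how to spend them.

Decentralized stochastic gradient descent (D-SGD) takes one step of each kind per round [3]. Cooperative SGD (C-SGD) takes several local updates per communication step [4]. The DFL framework of Liu, Chen and Zhang [5] takes $\tau_1$ local updates and then $\tau_2$ communication steps, and tunes both numbers. The same block structure appears in [6].

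Several analyses go further. Upper bounds for general update patterns were given in [7], [8]. For strongly convex local losses, tight contraction factors were obtained in [9], and the bias was expanded to first order in [10]. These contraction factors do not depend on the communication steps. Worst-case errors of given methods can be evaluated numerically by semidefinite programming [11], [12], and exact rates are known for gradient tracking with strongly convex local losses [13].

The closest work is that of Ren, Michelusi and Larsson [14], who use the same function class as we do. They distribute a communication budget over gradient iterations, with a learning rate that is tied to the number of gossip steps and is smaller than $\mu/L^2$. Their upper bound is minimized when the gossip counts differ by at most one. It does not change when the counts are reordered. Iterations without communication, and the choice of the number of updates, are left open there.

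These results do not tell us whether the blocks of DFL are a good way to spend its budget. A round can be arranged in $\binom{\tau_1+\tau_2}{\tau_1}$ ways, all at the same cost, and upper bounds alone cannot rank them. We therefore compute the worst-case error exactly and then optimize it. Our contributions are the following.

- **Exact error of every schedule:** For every learning rate below $1/L$, we give the worst-case error of any sequence of steps in closed form. A single least-squares problem is the worst case for all sequences at once.
- **Optimal order:** Up to cyclic shifts, DFL is the unique slowest order and interleaved DFL (I-DFL) is the unique fastest. Thus DFL is strictly suboptimal whenever $\tau_1,\tau_2\ge2$.
- **Optimal ratio:** We determine the least cost of reaching a given accuracy, up to an additive constant, and describe the optimal ratio as a function of the price of communication.

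Several of our tools come from other fields. The worst-case problem uses the geometry of two subspaces [15]. The optimality of evenly spaced sequences for convex costs goes back to Hajek [16], and our exchange argument is that of Aubry–Mather theory [17]. McShane and Rivin [18] showed that simple geodesics on a punctured torus are shortest in their homology classes and define a norm with corners at rational slopes; see also [19]. Propositions 2 and 4 are counterparts of these facts, and Appendix D borrows their use of a commutator invariant. Our matrices need not come from such a torus, so we give direct proofs. Devil's staircases for the *fastest* growth of matrix products appear in [20].

Section II states the model and Section III defines I-DFL. Section IV treats the order of the steps and Section V their ratio. Section VI evaluates the formulas, and Section VII concludes.

### A. Notations

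Let $\mathbf 1\in\mathbb R^N$ be the all-ones vector and $\mathbf J=\mathbf 1\mathbf 1^\top/N$. Vectors carry the Euclidean norm, and inequalities between vectors hold entrywise. On $\mathbb R^{d\times N}$ we use the inner product $\langle\mathbf X,\mathbf Y\rangle=\frac1N\operatorname{tr}(\mathbf X^\top\mathbf Y)$ and its norm, so that $\|\mathbf w\mathbf 1^\top\|=\|\mathbf w\|$. The operator norm is $\|\cdot\|_{\rm op}$ and the spectral radius is $\rho(\cdot)$.

## II. System Model

There are $N$ nodes, and node $i$ holds a loss $F_i:\mathbb R^d\to\mathbb R$. The nodes seek

$$\mathbf w^*=\arg\min_{\mathbf w}F(\mathbf w),\qquad F=\frac1N\sum_{i=1}^NF_i .$$

The local models after $t$ steps are the columns of $\mathbf X_t\in\mathbb R^{d\times N}$. Their average is $\mathbf u_t=\mathbf X_t\mathbf 1/N$, and the local stochastic gradients are the columns of $\mathbf G_t$. The network is described by a mixing matrix $\mathbf C$. As in [5], there are two kinds of step.

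**Local update ($\mathtt A$):** $\mathbf X_{t+1}=\mathbf X_t-\eta\mathbf G_t$.

**Inter-node communication ($\mathtt B$):** $\mathbf X_{t+1}=\mathbf X_t\mathbf C$.

A *schedule* $S$ is a finite word in $\mathtt A$ and $\mathtt B$, executed from left to right. Its *budget* $\boldsymbol\tau=(\tau_1,\tau_2)$ counts the two letters, and $\tau=\tau_1+\tau_2$. A schedule may describe a whole run, or one round that is then repeated.

## III. Design of I-DFL

### A. Motivation

A node with few samples has a loss that is flat in many directions. Repeated local updates soon remove the error that the node can see, and then stall. Repeated communication stalls in the same way once the nodes nearly agree. Each kind of step creates work for the other, which suggests mixing them as evenly as possible. The two steps do not commute, however, so this needs proof, particularly when neither frequency divides the other.

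### B. I-DFL

DFL uses the block schedule $S^{\rm blk}_{\boldsymbol\tau}=\mathtt A^{\tau_1}\mathtt B^{\tau_2}$. I-DFL uses the *even schedule* $S^{\rm ev}_{\boldsymbol\tau}$, in which the $j$-th communication step is preceded by exactly $\lceil j\tau_1/\tau_2\rceil$ local updates. For coprime $\tau_1,\tau_2$ this is the lower Christoffel word [21]. For example, $S^{\rm ev}_{(3,5)}=\mathtt{ABABBABB}$.

> **Algorithm 1: I-DFL**
>
> **Input:** learning rate $\eta$, number of steps $T$, frequencies $\tau_1,\tau_2$, initial model $\mathbf u_0$.
>
> 1. Set $\mathbf X_0=\mathbf u_0\mathbf 1^\top$.
> 2. For $t=1,\dots,T$:
>    - if $\lfloor t\tau_2/\tau\rfloor>\lfloor(t-1)\tau_2/\tau\rfloor$, set $\mathbf X_t=\mathbf X_{t-1}\mathbf C$;
>    - otherwise, set $\mathbf X_t=\mathbf X_{t-1}-\eta\mathbf G_{t-1}$.

I-DFL uses the same numbers of gradients and messages as DFL, and the same memory.

### C. Special Cases of I-DFL

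For $\tau_2=1$, I-DFL is C-SGD. For $\tau_1=1$, it takes several gossip steps after each update. These are the only cases in which it coincides with DFL, even up to a cyclic shift. For an integer $k$, the schedule $S^{\rm ev}_{k\boldsymbol\tau}$ is $S^{\rm ev}_{\boldsymbol\tau}$ repeated $k$ times.

## IV. Convergence Analysis

### A. Preliminaries

**Assumption 1.** The constants satisfy $0<\mu<L$, $0<\zeta<1$ and $0<\eta<1/L$, and:

1. each $F_i$ is convex and $L$-smooth;
2. $F$ is $\mu$-strongly convex;
3. $\mathbf C$ is symmetric and doubly stochastic, with $\|\mathbf C-\mathbf J\|_{\rm op}\le\zeta$;
4. all nodes start from the same point $\mathbf u_0$;
5. given the past, the stochastic gradients are independent across nodes, are unbiased for the local gradients, and have variance at most $\sigma^2$.

We measure the heterogeneity at the optimum by $h^2=\frac1N\sum_i\|\nabla F_i(\mathbf w^*)\|^2$. When $h=0$ the losses share a minimizer, but they may differ in every other respect.

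**Definition 1 (Worst-case error).** For a schedule $S$ of length $T$, let $\mathcal E(S)$ be the supremum of $\|\mathbf u_T-\mathbf w^*\|/\|\mathbf u_0-\mathbf w^*\|$. The supremum is over all $N$, $d$, losses, networks and $\mathbf u_0\ne\mathbf w^*$ satisfying Assumption 1 with $\sigma=h=0$.

### B. Update of the Error

Put $a=1-\eta L$, $c=\sqrt{1-\mu/L}$ and $s=\sqrt{\mu/L}$. To the two letters we assign the matrices

$$\mathbf A=\begin{pmatrix}a&(1-a)c\\0&1\end{pmatrix},\qquad \mathbf B=\begin{pmatrix}1&0\\(1-\zeta)c&\zeta\end{pmatrix}.$$

Let $\mathbf M_S$ be their product along $S$, with later steps on the left, and write $\rho(S)=\rho(\mathbf M_S)$.

It is usual to track the error of the average together with the consensus error, as in [14]. We replace the consensus error by the norm

$$P(\mathbf X)=\min_{\mathbf Z\in\mathcal V}\big\{c\|\mathbf Z\|+\|\mathbf X-\mathbf Z\|\big\},\qquad \mathcal V=\{\mathbf w\mathbf 1^\top:\mathbf w\in\mathbb R^d\}. \tag{1}$$

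With this choice, $\mathbf A$ and $\mathbf B$ describe the two steps without any loss in the worst case.

### C. Convergence Results

Call $\mathbf C$ *vertex-transitive* if the node permutations that preserve it act transitively.

**Proposition 1 (Exact worst-case error).** *For every schedule $S$,*

$$\mathcal E(S)=(1,0)\,\mathbf M_S\,(1,c)^\top,\qquad c^2\rho(S)\le\mathcal E(S)\le\rho(S). \tag{2}$$

*Let $\mathbf C$ be any admissible vertex-transitive matrix that has $\zeta$ as an eigenvalue of multiplicity $r\ge\mu/(L-\mu)$. Then a single least-squares problem on this network attains $\mathcal E(S)$ for all $S$.*

*Proof outline.* We show that the vector formed by the error of the average and the $P$-norm of the error is bounded, after each step, by $\mathbf A$ or $\mathbf B$ times its previous value. Equality holds when each node is flat in one direction and these directions are arranged along the slowest modes of the network. Appendix A gives the details. ∎

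Applying (2) to $S^K$ shows that $\rho(S)$ is the exact worst-case contraction factor per round.

**Proposition 2 (Best and worst order).** *If $S$ has budget $\boldsymbol\tau$ with $\tau_1,\tau_2\ge1$, then*

$$\rho(S^{\rm ev}_{\boldsymbol\tau})\le\rho(S)\le\rho(S^{\rm blk}_{\boldsymbol\tau}).$$

*Equality holds on either side only if $S$ is a cyclic shift of the schedule on that side.*

*Proof outline.* The trace of $\mathbf M_S$ is strictly convex in the gaps between communication steps, which gives the upper bound. Its logarithm is strictly submodular in the positions of these steps. A minimizer therefore cannot cross its own translates, and this forces it to be even. See Appendix B. ∎

The best order is thus the same for all $\mu$, $L$, $\zeta$ and $\eta$. We denote its rate by

$$R(\boldsymbol\tau)=-\log\rho(S^{\rm ev}_{\boldsymbol\tau}),$$

with $R=0$ when one of the two letters is absent.

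**Corollary 1 (Exact rate of DFL).** *Let $\alpha=a^{\tau_1}$ and $\beta=\zeta^{\tau_2}$, with $\tau_1,\tau_2\ge1$. Then $\rho=\rho(S^{\rm blk}_{\boldsymbol\tau})$ is the larger root of*

$$(1-\rho)\Big(1-\frac{\alpha\beta}{\rho}\Big)=\frac\mu L(1-\alpha)(1-\beta). \tag{3}$$

*In particular, $\frac\mu L(1-\alpha)(1-\beta)\le1-\rho\le\frac\mu L$.*

*Proof.* The matrix $\mathbf B^{\tau_2}\mathbf A^{\tau_1}$ has determinant $\alpha\beta$ and trace $\alpha+\beta+c^2(1-\alpha)(1-\beta)$. This gives (3). The smaller eigenvalue $\alpha\beta/\rho$ lies in $(0,1)$, which gives the lower bound on $1-\rho$. By (2), $\rho\ge\alpha+(1-\alpha)c^2\ge c^2$. ∎

**Corollary 2 (Arbitrary runs).** *With a total of $T_1$ updates and $T_2$ communication steps, I-DFL has $\mathcal E\le e^{-R(T_1,T_2)}$. Every schedule with these totals has $\mathcal E\ge(1-\mu/L)\,e^{-R(T_1,T_2)}$.*

*Proof.* Combine (2) with Proposition 2. ∎

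The lower bound is attained on one fixed problem, so it also covers schedules chosen randomly or adaptively.

**Remark 1 (Impact of $\tau_1,\tau_2$).** However large its budget, a round of DFL has worst-case factor at least $1-\mu/L$. A round of I-DFL with budget $k\boldsymbol\tau$ has factor $e^{-kR(\boldsymbol\tau)}$. At equal budgets, the ratio of the two rates is therefore unbounded.

**Remark 2 (Impact of local strong convexity).** Suppose each $F_i$ is $m$-strongly convex, with $m<\mu$. Subtracting $\frac m2\|\mathbf w-\mathbf w^*\|^2$ from each loss shows that Propositions 1 and 2 hold with $a=\frac{1-\eta L}{1-\eta m}$, $c^2=\frac{L-\mu}{L-m}$, and an extra factor $1-\eta m$ per update. As $m\to\mu$ we have $c\to1$, and the rate stops depending on communication. This explains why the order does not appear in the contraction factors of [9].

We now allow noise and differing local minimizers.

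**Corollary 3 (SGD with heterogeneous data).** *Under Assumption 1, repeat a schedule $S$ with $\tau_1,\tau_2\ge1$ for $K$ rounds. Then*

$$\mathbb E\|\mathbf u_{K\tau}-\mathbf w^*\|\le\underbrace{\rho(S)^K\|\mathbf u_0-\mathbf w^*\|}_{\text{exact rate}}+\underbrace{\Big(1+\frac{\eta L\tau_1}{c\,(1-\rho(S))}\Big)\nu}_{\text{error floor}},$$

*where*

$$\nu=\sigma\sqrt{\frac{\eta}{LN}}+\frac{\eta\tau_1(\sigma+h)}{1-\zeta^{\tau_2}}.$$

The proof is in Appendix A. I-DFL minimizes both terms. By Proposition 2 and Corollary 1, the factor in front of $\nu$ stays bounded as $\eta\to0$, so the floor vanishes in that limit.

We do not claim that this floor is sharp. For quadratic losses and exact gradients, however, its leading term can be found exactly. Extend $S$ periodically, and let $m(i,j)$ be the number of communication steps between the $(i-j)$-th and the $i$-th update. Define

$$\phi(S)=\frac1{\tau_1}\sum_{i=1}^{\tau_1}\sum_{j\ge1}\zeta^{m(i,j)}.$$

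**Proposition 3 (Worst-case bias).** *Fix $\mu,L,\zeta,h$ and a repeated schedule $S$ with $\tau_1,\tau_2\ge1$. Over quadratic problems satisfying Assumption 1 with $\sigma=0$,*

$$\sup\ \limsup_{t\to\infty}\|\mathbf u_t-\mathbf w^*\|=\eta h\sqrt{L/\mu-1}\;\phi(S)+O(\eta^2)\qquad(\eta\to0).$$

*Moreover, $\phi(S^{\rm ev}_{\boldsymbol\tau})\le\phi(S)\le\phi(S^{\rm blk}_{\boldsymbol\tau})$.*

*Proof outline.* To first order, the mean disagreement at the updates is at most $\eta h\phi(S)$. It displaces the average by at most $c/s$ times as much. Both bounds are attained together, as Appendix C shows. ∎

## V. Cost-Efficient I-DFL

### A. The Cost Model

Let an update cost $1$ and a communication step cost $\lambda>0$. The *efficiency* of a budget is $R(\boldsymbol\tau)/(\tau_1+\lambda\tau_2)$. It depends only on the ratio $\tau_1/\tau_2$. Let $\Lambda(\lambda)$ be its supremum.

### B. The Optimal Ratio

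**Proposition 4 (Optimal balance).** *The rate $R$ extends to a continuous, concave, positively homogeneous function on $\mathbb R_+^2$, and the following hold.*

1. *For $0<\epsilon<1$, the least cost of a schedule with $\mathcal E(S)\le\epsilon$ lies between $\dfrac{\log(c^2/\epsilon)}{\Lambda(\lambda)}$ and $\dfrac{\log(1/\epsilon)}{\Lambda(\lambda)}+1+\lambda$. I-DFL meets the upper bound.*
2. *For each $\lambda$ there is a unique optimal real ratio $x(\lambda)\in(0,\infty)$. It is continuous and nondecreasing in $\lambda$.*
3. *Every positive rational number equals $x(\lambda)$ on an interval of prices of positive length.*
4. *The prices at which $x(\lambda)$ is irrational form a set of Hausdorff dimension zero.*

*Proof outline.* Concavity follows from Proposition 2. The recursive structure of even schedules gives the one-sided derivatives of $R$ in every rational direction, and they always differ. Between neighboring fractions, the derivative varies by an exponentially small amount. Appendix D contains the proof, and (10) there gives the intervals explicitly. ∎

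Items 2–4 say that $x(\lambda)$ is a complete devil's staircase. Every coprime pair of frequencies is the best choice at some price. Nevertheless, the simplest pairs are never far from optimal.

**Corollary 4.** *For every $\lambda$, some budget with $\min(\tau_1,\tau_2)=1$ has efficiency at least $(2\sqrt2-2)\Lambda(\lambda)$. No larger constant is valid for all parameters.*

*Proof.* Suppose $x=x(\lambda)\ge1$; the other case is symmetric. Write $x=k+\theta$ with $k=\lfloor x\rfloor$. Since $R$ is homogeneous and nondecreasing,

$$R(k,1)\ge\tfrac kxR(x,1),\qquad R(k+1,1)\ge R(x,1).$$

Average these two budgets with weights $1-\theta$ and $\theta$. The mean cost is $x+\lambda$, and the mean rate is at least $R(x,1)$ times

$$\frac{k+\theta^2}{k+\theta}\ge\frac{1+\theta^2}{1+\theta}\ge2\sqrt2-2 .$$

One of the two budgets therefore has the stated efficiency.

For sharpness, take $a=e^{-1}$, $\zeta=e^{-\sqrt2}$ and $\lambda=\sqrt2$. By (8) in Appendix D, $R\le\min(\tau_1,\sqrt2\tau_2)$. So budgets with $\min(\tau_1,\tau_2)=1$ have efficiency at most $1/(1+\sqrt2)$. As $c\to0$, both matrices become diagonal, $R$ tends to this minimum, and $\Lambda\to1/2$. ∎

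## VI. Numerical Evaluation and Discussion

### A. Setup

We evaluate the formulas above; no training runs are reported. The experiments of [5] use a ring of ten nodes with $\zeta\approx0.87$. This ring is vertex-transitive with $r=2$, so Proposition 1 is exact on that network whenever $\mu\le2L/3$. We take $\zeta=0.87$, $L/\mu=100$ and $\eta L=1/2$, together with three budgets used in [5].

### B. Evaluation

**Table I.** Worst-case rate per round and bias coefficient.

| $(\tau_1,\tau_2)$ | $-\log\rho$, DFL | $-\log\rho$, I-DFL | $\phi$, DFL | $\phi$, I-DFL |
|---|---|---|---|---|
| $(4,4)$ | $0.00416$ | $0.00461$ | $6.87$ | $6.69$ |
| $(10,4)$ | $0.00428$ | $0.00506$ | $17.91$ | $17.48$ |
| $(4,15)$ | $0.00831$ | $0.01158$ | $2.07$ | $1.46$ |

*1) Effect of the order:* For the budget $(4,15)$, reordering alone raises the rate by 39% and lowers the bias coefficient by 29%.

*2) Effect of the price:* By (10), plain alternation is the most efficient schedule for $\lambda$ between about $3.4$ and $7.7$.

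*3) Scope:* Our optimality statements concern the worst case, for the two DFL steps with a constant learning rate. They do not say that I-DFL is best on every individual problem. They also do not cover nonconvex losses, compression, or accelerated methods with additional state [22].

## VII. Conclusion

We have found the exact worst-case rate of every arrangement of local updates and communication steps. The block order of DFL is the slowest arrangement, and even interleaving is the fastest. Under a price on communication, the best ratio of the two steps is rational for almost every price, and every rational occurs. Allowing both frequencies to exceed one improves the best efficiency by a factor of at most $(1+\sqrt2)/2$.

## Appendix A: Proofs of Proposition 1 and Corollary 3

### A. Preliminaries of Proof

Translate so that $\mathbf w^*=0$. For $\mathbf X$ with columns $\mathbf w_i$, define

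$$\Psi(\mathbf X)=\frac12\|\mathbf X\|^2-\frac1{LN}\sum_i\big[F_i(\mathbf w_i)-F_i(0)-\nabla F_i(0)^\top\mathbf w_i\big].$$

Gradients are taken with respect to $\langle\cdot,\cdot\rangle$. By condition 1, $\Psi$ is convex and $1$-smooth. It satisfies $\Psi(0)=0$ and $\nabla\Psi(0)=0$, so $\Psi\ge0$. By condition 2, its restriction to $\mathcal V$ is $c^2$-smooth.

Let $\mathbf G^*$ have columns $\nabla F_i(0)$. A local update reads

$$\mathbf X_{t+1}=a\mathbf X_t+(1-a)\nabla\Psi(\mathbf X_t)-\eta\boldsymbol\Delta_t, \tag{4}$$

where $\boldsymbol\Delta_t$ is $\mathbf G^*$ plus the gradient noise.

The norm (1) satisfies $c\|\mathbf X\|\le P(\mathbf X)\le\|\mathbf X\|$, with equality on the left for $\mathbf X\in\mathcal V$. For fixed $\mathbf X\mathbf J$, it is a nondecreasing function of $\|\mathbf X(\mathbf I-\mathbf J)\|$.

### B. The Supporting Lemma

**Lemma 1.** *For all $\mathbf X$, we have $\|\nabla\Psi(\mathbf X)\|\le P(\mathbf X)$ and $\|\nabla\Psi(\mathbf X)\mathbf J\|\le cP(\mathbf X)$.*

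*Proof.* Fix $\mathbf Z\in\mathcal V$ and put $\mathbf Y=\mathbf X-\mathbf Z$. Since $\Psi$ is nonnegative and $1$-smooth,

$$\|\nabla\Psi(\mathbf Z)\|^2\le2\Psi(\mathbf Z)\le c^2\|\mathbf Z\|^2.$$

Hence $\|\nabla\Psi(\mathbf X)\|\le c\|\mathbf Z\|+\|\mathbf Y\|$.

Next let $D(\mathbf W)=\Psi(\mathbf Z+\mathbf W)-\Psi(\mathbf Z)-\langle\nabla\Psi(\mathbf Z),\mathbf W\rangle$, and put $\mathbf K=\nabla D(\mathbf Y)=\nabla\Psi(\mathbf X)-\nabla\Psi(\mathbf Z)$. Smoothness gives $0=D(0)\le D(\mathbf Y)-\langle\mathbf K,\mathbf Y\rangle+\frac12\|\mathbf Y\|^2$. So, for $\mathbf W\in\mathcal V$,

$$\tfrac{c^2}2\|\mathbf W\|^2\ge D(\mathbf W)\ge D(\mathbf Y)+\langle\mathbf K,\mathbf W-\mathbf Y\rangle\ge\langle\mathbf K,\mathbf W\rangle-\tfrac12\|\mathbf Y\|^2 .$$

Taking $\mathbf W=\mathbf K\mathbf J/c^2$ yields $\|\mathbf K\mathbf J\|\le c\|\mathbf Y\|$. Smoothness on $\mathcal V$ gives $\|\nabla\Psi(\mathbf Z)\mathbf J\|\le c^2\|\mathbf Z\|$. Therefore $\|\nabla\Psi(\mathbf X)\mathbf J\|\le c\,(c\|\mathbf Z\|+\|\mathbf Y\|)$. Minimizing over $\mathbf Z$ proves both claims. ∎

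### C. Proof of Proposition 1

**The upper bound.** Let $\mathbf e(\mathbf X)=(\|\mathbf X\mathbf J\|,P(\mathbf X))^\top$. When $\boldsymbol\Delta_t=0$, equation (4) and Lemma 1 give $\mathbf e(\mathbf X_{t+1})\le\mathbf A\,\mathbf e(\mathbf X_t)$ for a local update.

A communication step preserves $\mathbf X\mathbf J$ and multiplies $\|\mathbf X(\mathbf I-\mathbf J)\|$ by at most $\zeta$. Thus

$$P(\mathbf X\mathbf C)\le P\big(\zeta\mathbf X+(1-\zeta)\mathbf X\mathbf J\big)\le\zeta P(\mathbf X)+(1-\zeta)c\|\mathbf X\mathbf J\|,$$

so $\mathbf e(\mathbf X\mathbf C)\le\mathbf B\,\mathbf e(\mathbf X)$. Both matrices are nonnegative, and $\mathbf e(\mathbf X_0)=\|\mathbf u_0\|(1,c)^\top$. Hence $\mathcal E(S)\le(1,0)\mathbf M_S(1,c)^\top$.

**The worst-case problem.** A network as in the statement exists: take $\zeta\mathbf I+(1-\zeta)\mathbf J$ with $N$ large. Given any such $\mathbf C$, let the rows of $\boldsymbol\Omega\in\mathbb R^{r\times N}$ be an orthonormal basis of its $\zeta$-eigenspace, multiplied by $\sqrt{N/r}$. By transitivity, the projector onto this eigenspace has constant diagonal. The columns $\boldsymbol\omega_i$ of $\boldsymbol\Omega$ therefore satisfy

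$$\|\boldsymbol\omega_i\|=1,\qquad\sum_i\boldsymbol\omega_i=0,\qquad\frac1N\sum_i\boldsymbol\omega_i\boldsymbol\omega_i^\top=\frac1r\mathbf I .$$

In dimension $d=r+1$, define the unit vectors $\mathbf q_i=(c,s\boldsymbol\omega_i)$ and the losses

$$F_i(\mathbf w)=\tfrac L2\big(\|\mathbf w\|^2-(\mathbf q_i^\top\mathbf w)^2\big). \tag{5}$$

These are convex and $L$-smooth, and all are minimized at $0$. The Hessian of $F$ has eigenvalues $L(1-c^2)=\mu$ and $L(1-s^2/r)\ge\mu$. So Assumption 1 holds.

Let $\mathbf Q=[\mathbf q_1,\dots,\mathbf q_N]$, and let every column of $\mathbf Z$ be the first coordinate vector. Consider the pair

$$(\langle\mathbf Z,\mathbf X\rangle,\ \langle\mathbf Q,\mathbf X\rangle)^\top.$$

A local update sends $\mathbf w_i$ to $a\mathbf w_i+(1-a)\mathbf q_i\mathbf q_i^\top\mathbf w_i$, so it multiplies the pair by $\mathbf A$. Since $\mathbf Z\mathbf C=\mathbf Z$ and $\mathbf Q\mathbf C=\zeta\mathbf Q+(1-\zeta)c\mathbf Z$, a communication step multiplies it by $\mathbf B$. For $\mathbf X_0=\mathbf Z$ the pair starts at $(1,c)^\top$. Its first entry is the first coordinate of $\mathbf u_t$, so the upper bound is attained.

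**Comparison with $\rho(S)$.** Both $\mathbf A$ and $\mathbf B$ preserve the cone spanned by $(1,c)^\top$ and $(c,1)^\top$. Hence $\mathbf M_S$ has an eigenvector $(1,\xi)^\top$ for $\rho(S)$ with $c\le\xi\le1/c$. Applying $(1,0)\mathbf M_S$ to

$$c^2(1,\xi)^\top\le(1,c)^\top\le(1,\xi)^\top$$

completes the proof of (2). ∎

### D. Proof of Corollary 3

Let $\mathbf Y_0=0$. Set $\mathbf Y_{t+1}=a\mathbf Y_t-\eta\boldsymbol\Delta_t$ at updates and $\mathbf Y_{t+1}=\mathbf Y_t\mathbf C$ at communication steps. Since $\mathbf G^*\mathbf J=0$, condition 5 gives

$$\mathbb E\|\mathbf Y_t\mathbf J\|^2\le\frac{\eta^2\sigma^2}{N(1-a^2)}\le\frac{\eta\sigma^2}{LN}.$$

Every $\tau$ consecutive steps contain $\tau_1$ updates and $\tau_2$ communication steps. So

$$\mathbb E\|\mathbf Y_t(\mathbf I-\mathbf J)\|\le\eta(\sigma+h)\,\tau_1\sum_{j\ge0}\zeta^{j\tau_2}.$$

Together these give $\mathbb E\|\mathbf Y_t\|\le\nu$.

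Put $\tilde{\mathbf X}_t=\mathbf X_t-\mathbf Y_t$. At an update, $\tilde{\mathbf X}_{t+1}=a\tilde{\mathbf X}_t+(1-a)\nabla\Psi(\tilde{\mathbf X}_t+\mathbf Y_t)$. Lemma 1 gives

$$\mathbf e(\tilde{\mathbf X}_{t+1})\le\mathbf A\,\mathbf e(\tilde{\mathbf X}_t)+\eta L\|\mathbf Y_t\|\,(c,1)^\top. \tag{6}$$

At a communication step the bound by $\mathbf B$ is unchanged.

Neither $\mathbf A$ nor $\mathbf B$ increases $(c,1)^\top$, and $(c,1)^\top\le c^{-1}(1,\xi)^\top$. Suppose the update in (6) is followed by $j$ complete rounds. Its last term then contributes at most $\eta L\nu\,c^{-1}\rho(S)^j(1,\xi)^\top$ to $\mathbb E\,\mathbf e(\tilde{\mathbf X}_{K\tau})$. There are $\tau_1$ such terms for each $j$, and $\rho(S)<1$ by Proposition 2 and Corollary 1. Summing the first entries and adding $\mathbb E\|\mathbf Y_{K\tau}\|\le\nu$ proves the claim. ∎

## Appendix B: Proof of Proposition 2

### A. Preliminaries of Proof

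Let $\mathbf k=(1,0)^\top$ and $\mathbf z=(c,s)^\top$. The change of coordinates $\mathbf x\mapsto(\mathbf z^\top\mathbf x,\mathbf k^\top\mathbf x)$ shows that $(\mathbf A,\mathbf B)$ is simultaneously similar to the positive definite pair

$$\hat{\mathbf A}=\operatorname{diag}(1,a),\qquad\hat{\mathbf B}=\zeta\mathbf I+(1-\zeta)\mathbf z\mathbf z^\top .$$

Write $p=\tau_1$ and $q=\tau_2$. If $q=1$, all schedules are cyclic shifts of one another, so let $q\ge2$. All the matrices $\mathbf M_S$ have positive eigenvalues and the same determinant $a^p\zeta^q$. Thus $\rho(S)$ is a strictly increasing function of the trace.

Let $n_j$ count the updates between the $(j-1)$-th and the $j$-th communication step, cyclically. Indexing rows and columns by $0,1$, the trace is

$$\Theta(\mathbf n)=\operatorname{tr}\big(\hat{\mathbf B}\hat{\mathbf A}^{n_q}\cdots\hat{\mathbf B}\hat{\mathbf A}^{n_1}\big)=\sum_{\boldsymbol\varepsilon\in\{0,1\}^q}a^{\boldsymbol\varepsilon\cdot\mathbf n}\prod_{j\bmod q}\hat B_{\varepsilon_j\varepsilon_{j+1}} . \tag{7}$$

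All entries of $\hat{\mathbf B}$ are positive. So $\Theta$ is positive and strictly convex on $\mathbb R^q$.

We also use positions. These are real sequences $(y_j)_{j\in\mathbb Z}$ with $y_{j+q}=y_j+p$, related to the gaps by $n_j=y_j-y_{j-1}$. Regard $\Phi=\log\Theta$ as a function of $(y_1,\dots,y_q)$.

### B. The Supporting Lemma

**Lemma 2.** *For $i\ne j$, we have $\partial^2\Phi/\partial y_i\partial y_j<0$ everywhere.*

*Proof.* Differentiating (7) in $y_j$ replaces the $j$-th factor $\hat{\mathbf B}$ by its commutator with $\log\hat{\mathbf A}$. This commutator is a nonzero multiple of the rotation $\mathbf O$ by $\pi/2$. Since $\hat{\mathbf B}^{1/2}\mathbf O\hat{\mathbf B}^{1/2}=(\det\hat{\mathbf B})^{1/2}\mathbf O$, it equals $\omega\hat{\mathbf B}^{1/2}\mathbf O\hat{\mathbf B}^{1/2}$ for some $\omega\ne0$.

Cut the cyclic product in the middle of the $i$-th and the $j$-th factor $\hat{\mathbf B}$. This produces matrices $\mathbf U,\mathbf V$ with positive determinants such that

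$$\Theta=\operatorname{tr}(\mathbf U\mathbf V),\quad\partial_i\Theta=\omega\operatorname{tr}(\mathbf O\mathbf U\mathbf V),\quad\partial_j\Theta=\omega\operatorname{tr}(\mathbf U\mathbf O\mathbf V),\quad\partial_i\partial_j\Theta=\omega^2\operatorname{tr}(\mathbf O\mathbf U\mathbf O\mathbf V).$$

Identify $\mathbb R^2$ with $\mathbb C$, so that $\mathbf O$ is multiplication by the imaginary unit. Write $\mathbf Ux=u_1x+u_2\bar x$ and $\mathbf Vx=v_1x+v_2\bar x$. In this form $\operatorname{tr}\mathbf U=2\operatorname{Re}u_1$ and $\det\mathbf U=|u_1|^2-|u_2|^2$.

Put $f=u_1v_1$ and $g=u_2\bar v_2$. The determinants are positive, so $|f|>|g|$. The four traces are, in order,

$$2\operatorname{Re}(f+g),\qquad-2\operatorname{Im}(f+g),\qquad-2\operatorname{Im}(f-g),\qquad-2\operatorname{Re}(f-g).$$

Therefore $\Theta\,\partial_i\partial_j\Theta-\partial_i\Theta\,\partial_j\Theta=-4\omega^2(|f|^2-|g|^2)<0$. ∎

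### C. Proof of Proposition 2

**The worst order.** A strictly convex function on the simplex $\{\mathbf n\ge0:\sum_jn_j=p\}$ attains its maximum only at vertices. Every vertex is a cyclic shift of the block schedule.

**The best order.** Schedules correspond to nondecreasing integer sequences $y$ with $y_{j+q}=y_j+p$. This set is closed under the entrywise maximum $\vee$ and minimum $\wedge$. It is also closed under the translations $y_j\mapsto y_{j+k}-l$ with $k,l\in\mathbb Z$. These shift the schedule cyclically and preserve $\Phi$.

Suppose $y-y'$ takes both signs. Its positive and negative parts are nonzero and have disjoint supports. Integrating Lemma 2 over the rectangle that they span at $y\wedge y'$ gives

$$\Phi(y\vee y')+\Phi(y\wedge y')<\Phi(y)+\Phi(y').$$

So $y$ and $y'$ cannot both be minimizers.

Now let $y$ be a minimizer. All its translates are minimizers too. Hence, for each $k,l$, the periodic sequence $j\mapsto y_{j+k}-y_j-l$ does not take both signs. Its mean is $kp/q-l$. Choosing $l=\lfloor kp/q\rfloor$ and then $l=\lceil kp/q\rceil$ gives

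$$\lfloor kp/q\rfloor\le y_{j+k}-y_j\le\lceil kp/q\rceil\qquad\text{for all }j,k.$$

Thus any two of the numbers $y_j-jp/q$ differ by less than $1$. Translate $y$ so that the smallest of them occurs at $j=0$ and $y_0=0$. Then $0\le y_j-jp/q<1$ for all $j$, that is, $y_j=\lceil jp/q\rceil$. This is the even schedule. ∎

## Appendix C: Proof of Proposition 3

Again take $\mathbf w^*=0$. All implied constants depend only on $S,\mu,L,\zeta,h$. Let $\mathcal H$ apply the Hessian of $F_i$ to the $i$-th column.

The iteration is affine, and its linear part obeys the bounds of Appendix A. Since $\rho(S)<1$, every trajectory converges to one periodic orbit. The proof of Corollary 3 bounds both entries of $\mathbf e$, and $\|\cdot\|\le P/c$. Hence $\|\mathbf X_t\|=O(\eta)$ on this orbit.

**The upper bound.** On the orbit, an update adds $-\eta\mathbf G^*-\eta\mathcal H\mathbf X_t=-\eta\mathbf G^*+O(\eta^2)$. So $\mathbf u_t$ varies by $O(\eta^2)$ over a period. Let $\bar{\mathbf X}$ be the mean of the $\tau_1$ states at which the updates are applied. Unrolling the recursion for the disagreement gives

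$$\bar{\mathbf X}(\mathbf I-\mathbf J)=-\frac\eta{\tau_1}\sum_{i=1}^{\tau_1}\sum_{j\ge1}\mathbf G^*\mathbf C^{m(i,j)}+O(\eta^2).$$

Its norm $v$ is at most $\eta h\phi(S)+O(\eta^2)$.

Periodicity of $\mathbf u_t$ gives $(\mathcal H\bar{\mathbf X})\mathbf J=0$. Also $\nabla\Psi(\bar{\mathbf X})=\bar{\mathbf X}-\mathcal H\bar{\mathbf X}/L$. With $u=\|\bar{\mathbf X}\mathbf J\|$, Lemma 1 yields

$$u=\|\nabla\Psi(\bar{\mathbf X})\mathbf J\|\le c\sqrt{u^2+v^2}.$$

Thus $u\le(c/s)v$, and $c/s=\sqrt{L/\mu-1}$.

**Attainment.** Add linear terms to (5) so that $\mathbf G^*=-h\mathbf W$, where $\mathbf W=(\mathbf Q-c\mathbf Z)/s$. Here $\|\mathbf W\|=1$, $\mathbf W\mathbf J=0$ and $\mathbf W\mathbf C=\zeta\mathbf W$. Both steps preserve the span of $\mathbf Z$ and $\mathbf W$. Hence $\bar{\mathbf X}=u\mathbf Z+v\mathbf W$ with $v=\eta h\phi(S)+O(\eta^2)$. The condition $\langle\mathbf Z,\mathcal H\bar{\mathbf X}\rangle=0$ reads $u=c(cu+sv)$, so $u=(c/s)v$.

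**Comparison of orders.** For fixed $j$, the integers $m(i,j)$ have mean $j\tau_2/\tau_1$. In the even schedule, $\lfloor(i-1)\tau_2/\tau_1\rfloor$ communication steps precede the $i$-th update. So each $m(i,j)$ is the floor or the ceiling of that mean. By convexity of $m\mapsto\zeta^m$, this minimizes $\sum_i\zeta^{m(i,j)}$ for every $j$.

Finally, $\phi$ is a convex, cyclically symmetric function of the gaps $m(i,1)$, which are nonnegative and sum to $\tau_2$. It is therefore largest at a vertex of this simplex, which is the block schedule. ∎

## Appendix D: Proof of Proposition 4

### A. Preliminaries of Proof

We have $R(k\boldsymbol\tau)=kR(\boldsymbol\tau)$ for positive integers $k$. Apply Proposition 2 to $(S^{\rm ev}_{\boldsymbol\tau})^n(S^{\rm ev}_{\boldsymbol\tau'})^n$, and bound its spectral radius by the product of the operator norms of the two factors. Letting $n\to\infty$ gives $R(\boldsymbol\tau+\boldsymbol\tau')\ge R(\boldsymbol\tau)+R(\boldsymbol\tau')$.

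The diagonal entries of $\mathbf M_S$ are at least $a^{\tau_1}$ and $\zeta^{\tau_2}$. Together with Proposition 2 and Corollary 1, this gives

$$0<R(\boldsymbol\tau)\le\min\{\tau_1\log(1/a),\ \tau_2\log(1/\zeta)\}\qquad(\tau_1,\tau_2>0). \tag{8}$$

So $R$ is homogeneous, nondecreasing and concave on rational points. It extends continuously to $\mathbb R^2_+$ with these properties, and it vanishes on the axes.

Let $R'(\mathbf v;\cdot)$ denote the one-sided directional derivative at $\mathbf v$. Let $\partial R(\mathbf v)$ be the set of vectors $\mathbf g$ with $\mathbf g\cdot\mathbf v'\ge R(\mathbf v')$ for all $\mathbf v'\ge0$ and with equality at $\mathbf v$. Such vectors are nonnegative. The direction $\mathbf v$ is optimal at price $\lambda$ exactly when $\partial R(\mathbf v)$ contains a positive multiple of $(1,\lambda)$.

We use two classical facts.

**Fact 1 (Christoffel tree [21]).** Start from $(\mathtt A,\mathtt B)$, and repeatedly replace a pair of words $(U,V)$ by $(U,UV)$ or $(UV,V)$. In every resulting pair, $U$ and $V$ are the even schedules of budgets $\boldsymbol\tau',\boldsymbol\tau''$ with $\det(\boldsymbol\tau',\boldsymbol\tau'')=1$. Every such pair of nonnegative integer vectors occurs. Every positive coprime budget is the sum of such a pair.

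**Fact 2 (Birkhoff–Hopf [23]).** Birkhoff's contraction coefficient is submultiplicative and is less than $1$ for an entrywise positive matrix. It bounds the ratio of the modulus of the second eigenvalue to the first.

For a word $U$ of length $|U|$, let $\mathbf U$ be the product of $\hat{\mathbf A},\hat{\mathbf B}$ in reading order. By transposition, it has the same eigenvalues as $\mathbf M_U$. Call them $\rho_U\ge\rho_U'>0$.

Enlarge the cone spanned by $\mathbf k$ and $\mathbf z$ slightly on both sides, keeping its angle below $\pi/2$. The matrix $\hat{\mathbf A}$ moves its rays toward $\mathbf k$, and $\hat{\mathbf B}$ moves them toward $\mathbf z$. So both are entrywise positive in the basis of its extreme rays. By Fact 2, there is $\kappa<1$ with $\rho_U'/\rho_U\le\kappa^{|U|}$ for all $U$. Let $\boldsymbol\Pi_U$ be the spectral projector of $\mathbf U$ for $\rho_U$.

### B. The Supporting Lemmas

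**Lemma 3.** *For each pair in Fact 1, the matrices $\mathbf U,\mathbf V$ are simultaneously similar to positive definite matrices. The number $\chi=\det(\mathbf U\mathbf V-\mathbf V\mathbf U)/\det(\mathbf U\mathbf V)$ is positive and is the same for all pairs. Moreover,*

$$R'(\boldsymbol\tau';\boldsymbol\tau'')=-\log\operatorname{tr}(\boldsymbol\Pi_U\mathbf V),\qquad R'(\boldsymbol\tau'';\boldsymbol\tau')=-\log\operatorname{tr}(\boldsymbol\Pi_V\mathbf U). \tag{9}$$

*Proof.* The first two claims follow by induction from $(\hat{\mathbf A},\hat{\mathbf B})$, whose commutator is a nonzero skew matrix. If $\mathbf U,\mathbf V$ are positive definite, then $(\mathbf U,\mathbf U\mathbf V)$ is similar to $(\mathbf U,\mathbf U^{1/2}\mathbf V\mathbf U^{1/2})$. Its commutator is $\mathbf U(\mathbf U\mathbf V-\mathbf V\mathbf U)$, so $\chi$ is unchanged. The other replacement is symmetric.

By Fact 1, $U^nV$ is an even schedule. Also $\mathbf U^n\mathbf V/\rho_U^n\to\boldsymbol\Pi_U\mathbf V$, which has rank one and positive trace. Hence

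$$R(n\boldsymbol\tau'+\boldsymbol\tau'')-nR(\boldsymbol\tau')\to-\log\operatorname{tr}(\boldsymbol\Pi_U\mathbf V).$$

This is the first formula. The second follows in the same way from $UV^n$. ∎

**Lemma 4.** *For every positive coprime budget $\boldsymbol\tau$, the set $\partial R(\boldsymbol\tau)$ is a segment of positive length.*

*Proof.* Write $\boldsymbol\tau=\boldsymbol\tau'+\boldsymbol\tau''$ and $W=UV$ as in Fact 1, and take $\mathbf U,\mathbf V$ positive definite. If $\mathbf W\mathbf x=\rho_W\mathbf x$, then $\mathbf V\mathbf x$ is the corresponding left eigenvector. So $\boldsymbol\Pi_W=\mathbf x\mathbf x^\top\mathbf V/(\mathbf x^\top\mathbf V\mathbf x)$, and

$$\operatorname{tr}(\boldsymbol\Pi_W\mathbf U)\operatorname{tr}(\boldsymbol\Pi_W\mathbf V)=\rho_W\frac{\|\mathbf x\|^2\|\mathbf V\mathbf x\|^2}{(\mathbf x^\top\mathbf V\mathbf x)^2}>\rho_W .$$

The inequality is strict because otherwise $\mathbf x$ would be a common eigenvector of $\mathbf U$ and $\mathbf V$, forcing $\chi=0$.

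Applying (9) to the pairs $(U,W)$ and $(W,V)$ now gives $R'(\boldsymbol\tau;\boldsymbol\tau')+R'(\boldsymbol\tau;\boldsymbol\tau'')<R(\boldsymbol\tau)$. So $R$ is not differentiable at $\boldsymbol\tau$. The compact convex set $\partial R(\boldsymbol\tau)$ lies on the line $\mathbf g\cdot\boldsymbol\tau=R(\boldsymbol\tau)$, and it is not a single point. ∎

**Lemma 5.** *Let $(U,V)$ be a pair in Fact 1, and put $\ell=|U|+|V|$. The union of the sets $\partial R(\mathbf v)$, over directions $\mathbf v$ strictly between $\boldsymbol\tau'$ and $\boldsymbol\tau''$, has diameter $O(\ell\kappa^\ell)$.*

*Proof.* Put $\gamma=\operatorname{tr}(\boldsymbol\Pi_U\boldsymbol\Pi_V)$. The leading left and right eigenvectors of every product of $\hat{\mathbf A},\hat{\mathbf B}$ lie in the cone spanned by $\mathbf k$ and $\mathbf z$. Unit vectors in this cone have inner products in $[c,1]$, so $\gamma\ge c^2$.

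Now pass to the positive definite form of the pair. There $\gamma$ is the squared cosine of the angle between the leading eigenvectors. Hence $\operatorname{tr}(\boldsymbol\Pi_U\mathbf V)\ge\gamma\rho_V$, and

$$\chi=\frac{(\rho_U-\rho_U')^2}{\rho_U\rho_U'}\cdot\frac{(\rho_V-\rho_V')^2}{\rho_V\rho_V'}\,\gamma(1-\gamma).$$

It follows that $1-\gamma\le\chi c^{-2}(1-\kappa)^{-4}\kappa^\ell$. So $\delta=-\log\gamma$ is $O(\kappa^\ell)$, and (9) gives $R'(\boldsymbol\tau';\boldsymbol\tau'')\le R(\boldsymbol\tau'')+\delta$.

Let $\mathbf v=\boldsymbol\tau'+t\boldsymbol\tau''$ with $t>0$, and let $\mathbf g\in\partial R(\mathbf v)$. Concavity gives

$$R(\boldsymbol\tau')+t\,\mathbf g\cdot\boldsymbol\tau''\le\mathbf g\cdot\mathbf v=R(\mathbf v)\le R(\boldsymbol\tau')+t\big(R(\boldsymbol\tau'')+\delta\big).$$

Thus $\mathbf g\cdot\boldsymbol\tau''\in[R(\boldsymbol\tau''),R(\boldsymbol\tau'')+\delta]$. By symmetry, the same holds for $\boldsymbol\tau'$. Since $\det(\boldsymbol\tau',\boldsymbol\tau'')=1$, these two conditions confine $\mathbf g$ to a parallelogram of diameter at most $\ell\delta$. ∎

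### C. Proof of Proposition 4

The efficiency is continuous in the direction, positive inside the quadrant and zero on its axes. So its maximum $\Lambda(\lambda)$ is attained in an interior direction.

**Item 1.** If $\mathcal E(S)\le\epsilon$, then Corollary 2 gives $R(\boldsymbol\tau)\ge\log(c^2/\epsilon)$. This proves the lower bound. For the upper bound, take $\mathbf v$ in an optimal direction with $R(\mathbf v)=\log(1/\epsilon)$, round both coordinates up, and run I-DFL with that budget.

**Item 2.** If two directions were optimal, $R$ would be linear between them, contrary to Lemma 4. Uniqueness and compactness then give continuity of $x(\lambda)$. For $x<x'$, the efficiency of $x'$ divided by that of $x$ is a constant times $(x+\lambda)/(x'+\lambda)$. This increases with $\lambda$, so $x(\lambda)$ is nondecreasing.

**Item 3.** By Lemma 4, the ratios $g_2/g_1$ with $\mathbf g\in\partial R(\boldsymbol\tau)$ fill an interval of positive length. In the notation of that lemma, $\boldsymbol\tau$ is optimal exactly when

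$$\frac{-\log\operatorname{tr}(\boldsymbol\Pi_W\mathbf U)}{R(\boldsymbol\tau)}\le\frac{\tau_1'+\lambda\tau_2'}{\tau_1+\lambda\tau_2}\le1+\frac{\log\operatorname{tr}(\boldsymbol\Pi_W\mathbf V)}{R(\boldsymbol\tau)} . \tag{10}$$

**Item 4.** The directions of the budgets with $\tau_1+\tau_2\le n$ cut the quadrant into at most $n^2$ sectors. Adjacent directions are Farey neighbors, so they form a pair as in Fact 1 with $n<\ell\le2n$. By Lemma 5, the union of $\partial R(\mathbf v)$ over irrational directions is covered by $n^2$ sets of diameter $O(n\kappa^n)$, for every $n$. It therefore has Hausdorff dimension zero. The exceptional prices lie in its image under $\mathbf g\mapsto g_2/g_1$. This map is locally Lipschitz on $\{g_1>0\}$, so they also have dimension zero. ∎
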